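# Runge–Kutta rules for nonexpansive mappings: cycles and negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent Runge–Kutta method, applied with a constant stepsize $h$ to $u'=Tu-u$, is an algorithm for the fixed points of a nonexpansive mapping $T$ in a Hilbert space. For every such method and all stepsizes but one, we determine whether it converges for every $T$ with a fixed point. Redundant stages are merged first. Each method has a threshold $h_c\in(0,\infty]$ above which spurious periodic orbits exist. For $h<h_c$ the iterates converge in every finite-dimensional space. If the weights are also nonnegative, they converge weakly in every Hilbert space, with residual $o(n^{-1/2})$. If a weight is negative, then for every $h>0$ some nonexpansive mapping of $\ell^2$ with a fixed point has an unbounded orbit. The stepsize $h=h_c$ is not decided in general.

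**MSC:** 47J25; 47H09; 65L06; 65L20

**Keywords:** Runge–Kutta method; implicit midpoint rule; nonexpansive mapping; periodic orbit; weak convergence; Hilbert space

## 1 Introduction

Runge–Kutta methods are the standard one-step integrators for differential equations. A method with $s$ stages is given by real coefficients $a_{ij}$ and weights $b_i$. We always assume consistency, that is, $\sum_i b_i=1$.

Let $H$ be a real Hilbert space and let $T:H\to H$ be nonexpansive, so that $\|Tx-Ty\|\le\|x-y\|$. The fixed points of $T$ are the equilibria of

$$u'=Tu-u. \tag{1.1}$$

Every Runge–Kutta method therefore suggests a fixed point algorithm.

**Algorithm RK** Fix $h>0$, choose $x_0\in H$, and for $n\ge0$ solve

$$y_{n,i}=x_n+\sum_j a_{ij}k_{n,j},\qquad x_{n+1}=x_n+\sum_i b_ik_{n,i},\qquad k_{n,i}=h(Ty_{n,i}-y_{n,i}). \tag{1.2}$$

A solution of (1.2) is called an *orbit*. It exists and is unique if $h$ is small, or if $(a_{ij})$ is lower triangular with nonnegative diagonal. In other cases our convergence statements apply to every orbit that exists.

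Some methods compute the same stage twice, possibly in different steps. We identify such stages and add their weights, obtaining the *merged weights* (Section 2.1). Nothing is merged if the numbers $\sum_j a_{ij}$ are distinct modulo $1$.

Euler's method turns (1.2) into Mann's iteration [2], whose residual is $o(n^{-1/2})$ for $h<1$ [3]. The choice $s=1$, $a_{11}=1/2$ is the implicit midpoint rule, which Alghamdi, Alghamdi, Shahzad and Xu [1] proved to converge weakly. We ask which other integrators can be used in this way, and with which stepsizes.

One obstruction is evident. A *cycle* is an orbit that is periodic in $n$ and has some $k_{n,i}\ne0$. Put

$$h_c=\inf\{h>0:\ \text{some nonexpansive mapping of a Hilbert space has a cycle}\},$$

with $\inf\emptyset=\infty$. We prove the following for mappings with a fixed point.

- Always $h_c>0$. For $h>h_c$ there are cycles in finite dimension.
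- If $h<h_c$, then $x_n-Tx_n\to0$. If also $\dim H<\infty$, then $\{x_n\}$ converges to a fixed point.
- If $h<h_c$ and the merged weights are nonnegative, then $\{x_n\}$ converges weakly to a fixed point in any $H$, and $\|x_n-Tx_n\|=o(n^{-1/2})$.
- If a merged weight is negative and $\dim H=\infty$, then for every $h>0$ some mapping has an unbounded orbit.

Apart from the stepsize $h_c$, cycles and negative weights are thus the only obstructions. The second occurs in no finite-dimensional space.

The classical sufficient conditions make each single step nonexpansive. They are algebraic stability [4, 5] and circle contractivity [6]; see [7] for necessity and for the notion of reducibility that we adapt. They are not necessary for convergence, as they exclude the explicit midpoint rule. Cycles of period one are studied in [8].

Our estimates use weighted sums of the nonexpansivity inequalities. These are multipliers of the Zames–Falb type [9], applied to algorithms in [10]. The closest earlier work known to us is that of Kharitenko and Scherer [11]. For a stable linear system in feedback with a slope-restricted nonlinearity, they show that the multiplier test is exact when all dimensions are allowed. Goujaud, Dieuleveut and Taylor [12] search for cycles in order to disprove the convergence of optimization methods. In (1.2) the linear part is only marginally stable, and the fourth statement above shows that this changes the answer.

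We describe orbits through Kirszbraun's theorem, as in [13]. Counterexamples built from orbits that keep turning into new directions go back to Genel and Lindenstrauss [14]; see also [15].

## 2 Convergence analysis

We write $\kappa=1/h$. The letters $C,c$ denote positive constants that may change from line to line.

### 2.1 Properties of Algorithm RK

A *node* is a pair $\alpha=(n,i)$, consisting of a step $n\in\mathbb Z$ and a stage $i$. An *array* is a family of vectors $k_\alpha$. The first two equations in (1.2) assign *positions* $x_n,y_\alpha$ to an array, up to a common additive constant.

Let $\sim_0$ relate all nodes. Let $\alpha\sim_{m+1}\beta$ mean that $y_\alpha=y_\beta$ for every real array that is constant on the classes of $\sim_m$. These equivalence relations decrease and are invariant under shifts of $n$. The relation $\sim_1$ is equality of $n+\sum_ja_{ij}$, so it contains finitely many pairs modulo shifts. Hence the sequence stabilizes at a relation $\sim$.

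We require of an orbit that $y_\alpha=y_\beta$ whenever $\alpha\sim\beta$. For such nodes, $y_\alpha-y_\beta$ is a linear combination of differences of $k$ at equivalent nodes. The requirement is therefore automatic for explicit methods, by induction, and for small $h$, by contraction.

Call stages $i,j$ copies if $(n,i)\sim(m,j)$ for some $n,m$. Keep one stage from each family of copies and give it the total weight of the family. These are the merged weights. From now on $b_i$ denotes a merged weight and $s$ the number of stages kept. Since $k_{n+l,i}-k_{n,i}$ telescopes, we may change $x_n$ by a fixed finite combination of neighboring $k$'s and obtain

$$x_{n+1}=x_n+\sum_i b_ik_{n,i},\qquad y_{n,i}=x_n+\sum_{|l|\le J_0}\sum_j a^l_{ij}k_{n+l,j}. \tag{2.1}$$

Orbits correspond to solutions of (2.1) with $k_\alpha=h(Ty_\alpha-y_\alpha)$, after finitely many initial steps are dropped. For (2.1) the relation $\sim$ is equality.

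The classes that meet the original steps $m,\dots,N$ form a set $B$ of nodes with the following property.

**(B)** The set $B$ contains the steps $m,\dots,N$ and lies in the steps $m-J_0,\dots,N+J_0$. For $\alpha,\beta\in B$, the difference $y_\alpha-y_\beta$ depends only on $k|_B$.

Put

$$c_i=\sum_{l,j}a^l_{ij},\qquad t_{n,i}=n+c_i,\qquad \mu=\sum_i b_ic_i-\tfrac12,\qquad \sigma=\kappa+2\mu .$$

For a pair of nodes we always write $\alpha=(n,i)$, $\beta=(n+\ell,j)$ and $\Delta=t_\beta-t_\alpha$. Define

$$Q_{\alpha\beta}=-2\langle k_\beta-k_\alpha,y_\beta-y_\alpha\rangle-\kappa\|k_\beta-k_\alpha\|^2,$$

$$Q_\alpha(p)=-2\langle k_\alpha,y_\alpha-p\rangle-\kappa\|k_\alpha\|^2,\qquad P_{\alpha\beta}=Q_{\alpha\beta}+\Delta\bigl(\|k_\beta\|^2-\|k_\alpha\|^2\bigr). \tag{2.2}$$

The form $P_{\alpha\beta}$ is unchanged when a constant is added to the array. It is therefore a quadratic form in differences of $k$. All these forms add under orthogonal sums of arrays.

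An array is *closed* if $k$ and $x$ are periodic in $n$. It is *stationary* if $k_{n,i}=U^nk_{0,i}$ for an orthogonal operator $U$. The orthogonal sum of the shifts of a closed array over one period is closed and stationary.

**Lemma 2.1**

(i) *An array and its positions satisfy $k_\alpha=h(Ty_\alpha-y_\alpha)$ for some nonexpansive $T$ if and only if all $Q_{\alpha\beta}\ge0$. One can also have $Tp=p$ if and only if, in addition, all $Q_\alpha(p)\ge0$.*

(ii) *For every $h>h_c$, some nonexpansive mapping of a finite-dimensional space has both a fixed point and a cycle.*

(iii) *$h_c>0$.*

*Proof* If $Ty_\alpha=y_\alpha+\kappa k_\alpha$, then $\|y_\alpha-y_\beta\|^2-\|Ty_\alpha-Ty_\beta\|^2=\kappa Q_{\alpha\beta}$. By Kirszbraun's theorem [16], a nonexpansive mapping from a subset of a Hilbert space into that space extends nonexpansively to the whole space. This gives (i).

Cycles are thus the nonzero closed arrays with all $Q_{\alpha\beta}\ge0$. They persist when $h$ increases, and they span finite-dimensional spaces. Follow $T$ by the projection onto the convex hull of the points $Ty_\alpha$. The cycle is retained, and Brouwer's theorem supplies a fixed point. This gives (ii).

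For (iii), take a stationary cycle, and let $\delta$ be the diameter of its values $k_\alpha$ over two consecutive steps. For bounded $\ell$,

$$P_{\alpha\beta}\le C\delta^2-\kappa\|k_\beta-k_\alpha\|^2,$$

with $C$ independent of $\kappa$. Using $Q_{\alpha\beta}\ge0$ with both signs of $\Delta$, we get $\bigl|\|k_\beta\|^2-\|k_\alpha\|^2\bigr|\le C\delta^2$. A pair realizing $\delta$ then gives $0\le(C-\kappa)\delta^2$. For large $\kappa$ the array is constant, and a constant closed array is zero. □

**Lemma 2.2** *For each $\kappa>0$ there is a closed stationary array $k^*$ with $Q_{\alpha\beta}(k^*)>0$ whenever $\alpha\ne\beta$ and $t_\alpha=t_\beta$.*

*Proof* Each such pair has a level $m\ge1$, defined by $\alpha\sim_m\beta$ and $\alpha\not\sim_{m+1}\beta$. Let $Z_m$ be the space of real closed arrays of period $N$ that are constant on the classes of $\sim_m$.

For a pair of level $m$, the indicator of some class of $\sim_m$ gives $y_\alpha\ne y_\beta$. Repeat this indicator with a large period $N$, and subtract a constant to close it. Neither operation changes $y_\alpha-y_\beta$. Hence a generic $k\in Z_m$ has $y_\alpha\ne y_\beta$ for all pairs of level $m$.

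Put $k^m=k-\eta(y-\text{const})$, with the constant chosen so that $k^m\in Z_{m+1}$. On pairs of level $m$,

$$Q_{\alpha\beta}(k^m)=2\eta(y_\alpha-y_\beta)^2+O(\eta^2)>0$$

for small $\eta>0$. On pairs of higher level $Q_{\alpha\beta}(k^m)=0$. Take the orthogonal sum of the finitely many arrays $\varepsilon^mk^m$, with $\varepsilon$ small, and then the sum of its shifts. □

We next compute $P$ on single frequencies, regarding $\mathbb C$ as a real Hilbert space. Let $0<|\theta|\le\pi$, $a\in\mathbb C$ and $d\in\mathbb C^s$, with $\sum b_id_i=0$. The corresponding *wave* is

$$k_{n,j}=u_je^{\mathrm i\theta t_{n,j}},\qquad u_j=\frac a{\mathrm i\theta}+d_j .$$

Its differences extend continuously to $\theta=0$, where they are those of $at_{n,j}+d_j$. Thus $P_{\alpha\beta}$ and $|k_\beta-k_\alpha|^2$ are continuous functions on the compact set

$$\Sigma=\Bigl\{(\theta,a,d):|\theta|\le\pi,\ \sum b_id_i=0,\ |a|^2+|d|^2=1\Bigr\}.$$

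They are invariant under shifts of the pair. Put

$$w_i=\langle a,d_i\rangle-\frac\sigma2|a|^2,\qquad G=\frac{2(1-\cos\theta\Delta)}{\theta^2},\qquad F=\frac{2(\sin\theta\Delta-\theta\Delta)}{\theta^2}.$$

Note that $G+|F|\le C\min(\Delta^2,|\Delta/\theta|)$.

**Lemma 2.3**

(i) *Uniformly on $\Sigma$,*
$$P_{\alpha\beta}=G\,(w_i+w_j)+F\,\langle\mathrm ia,d_j-d_i\rangle+O(1+|\Delta|). \tag{2.3}$$
*For $i=j$ the error is $O(1+|a|\sqrt G)$.*

(ii) *If $h<h_c$, then $\sigma>0$.*

*Proof* For $\theta\neq0$ take $x_n=e^{\mathrm i\theta n}\sum_jb_ju_je^{\mathrm i\theta c_j}/(e^{\mathrm i\theta}-1)$. Taylor expansion in (2.1) gives

$$y_\alpha=e^{\mathrm i\theta t_\alpha}\Bigl(-\frac a{\theta^2}+\frac{\mu a}{\mathrm i\theta}+O(|a|+|d|)\Bigr). \tag{2.4}$$

Let $g=(e^{\mathrm i\theta\Delta}-1)/(\mathrm i\theta)$, so that $|g|^2=G$. Up to a common unimodular factor,

$$k_\beta-k_\alpha=ag+d_je^{\mathrm i\theta\Delta}-d_i,\qquad y_\beta-y_\alpha=ag\Bigl(\frac1{\mathrm i\theta}+\mu\Bigr)+O(1).$$

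Consequently

$$Q_{\alpha\beta}=G(w_i+w_j)+\frac{2\sin\theta\Delta}{\theta^2}\langle\mathrm ia,d_j-d_i\rangle+O(1+|a|\sqrt G).$$

Moreover,

$$|u_j|^2-|u_i|^2=-\frac2\theta\langle\mathrm ia,d_j-d_i\rangle+|d_j|^2-|d_i|^2. \tag{2.5}$$

This proves (i), the case $\theta=0$ following by continuity.

Write $y_{n,j}=(\Gamma(\theta)u)_je^{\mathrm i\theta t_{n,j}}$. The matrix $\mathrm i\theta\Gamma(\theta)$ is analytic at $0$, where it equals the rank-one projection $\mathbf 1b^{\top}$. Hence $\Gamma(\theta)$ has an eigenvector $u=\mathbf 1+O(\theta)$ with $b^\top u=1$. By (2.4), its eigenvalue is $1/(\mathrm i\theta)+\mu+O(\theta)$. For this wave,

$$Q_{\alpha\beta}=-(\sigma+O(\theta))|k_\beta-k_\alpha|^2 .$$

If $\sigma<0$, the choice $\theta=2\pi/N$ gives a cycle for large $N$. Since $\sigma$ decreases strictly with $h$, (ii) follows. □

### 2.2 Construction of cycles

The next two lemmas turn generalized stationary solutions into exact cycles, at the cost of an arbitrarily small increase of $h$.

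**Lemma 2.4** *Suppose that a nonzero stationary array has $x_n=o(|n|)$ and all $Q_{\alpha\beta}\ge0$. Then $h_c\le h$.*

*Proof* Decrease $\kappa$ by an arbitrarily small $\varepsilon>0$. Then $Q_{\alpha\beta}\ge\varepsilon\|k_\beta-k_\alpha\|^2$, and it suffices to find a cycle for the new $\kappa$.

We use only the form of (2.1), without consistency. This form survives grouping several steps into one, and shifting the step index of individual stages. By grouping, we may assume that every stage for which $k_{n,i}$ is periodic in $n$ is constant in $n$. For nonconstant stages, an equality $k_{0,i}=k_{\ell,j}$ then determines $\ell$. By shifting, we may assume that $\ell=0$ in all such equalities.

Write $k=k^0+k'$, where $k^0$ is the projection onto $\operatorname{Fix}(U)$. The hypothesis on $x_n$ gives $\sum b_ik^0_{0,i}=0$, so $k^0$ is closed. If $k'=0$ we are done. Otherwise we keep $k^0$ and modify the correlations

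$$R(t)=\bigl(\langle k'_{0,i},k'_{t,j}\rangle\bigr)_{ij}.$$

The modifications preserve every relation $k'_{0,i}=0$ or $k'_{0,i}=k'_{0,j}$. They therefore leave $Q_{\alpha\beta}$ unchanged when $k'$ vanishes on both stages, and when $\ell=0$ and $k_\alpha=k_\beta$. We consider only the remaining pairs, on which $Q_{\alpha\beta}>0$.

Fix $i,j$ and write $Q(\ell)$ for $Q_{\alpha\beta}$. By (2.1),

$$Q(\ell)=\gamma+\sum_{t=1}^{\ell}f(t)+g(\ell), \tag{2.6}$$

where the sum means $-\sum_{t=\ell+1}^0$ for $\ell<0$. Here $f(t)=2(R(t)b)_i-2(b^\top R(t))_j$. The term $g(\ell)$ is a fixed linear function of the $R(\ell+l)$, and $\gamma$ is a fixed affine function of the $R(l)$, with $l$ in a bounded range.

First replace $R(t)$ by $R^\rho(t)=\rho^{|t|}R(t)$, where $0<\rho<1$. This is again positive semidefinite. Summation by parts gives, uniformly in $\ell\ge0$,

$$Q^\rho(\ell)=\rho^\ell Q(\ell)+(1-\rho)\sum_{t=0}^{\ell-1}\rho^t\bigl(Q(t)-g(t)\bigr)+O(1-\rho).$$

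The Cesàro means of $R$ tend to zero by the mean ergodic theorem. Since $Q(t)\ge\varepsilon\|k'_{0,i}-k'_{t,j}\|^2$, it follows that $\sum_{0\le t<L}(Q(t)-g(t))\ge cL-C$. A second summation by parts yields

$$Q^\rho(\ell)\ge c(1-\rho^\ell)-C(1-\rho).$$

Choose an integer $\ell_0>C/c$ and then $\rho$ close to $1$. The right side has a positive lower bound for $\ell\ge\ell_0$. Negative $\ell$ are treated by exchanging $i$ and $j$, and the finitely many other values by continuity. Thus $Q^\rho$ has a positive lower bound on all the pairs considered.

Now fix $\rho$ and put

$$R^N(t)=\sum_{r\in\mathbb Z}R^\rho(t+rN)-\frac1N\sum_{r\in\mathbb Z}R^\rho(r).$$

The discrete Fourier transform of $R^N$ is positive semidefinite and vanishes at frequency zero. So $R^N$ is the correlation of a closed stationary array of period $N$. By (2.6) and the exponential decay of $R^\rho$, uniformly for $|\ell|\le N/2$,

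$$Q^N(\ell)=Q^\rho(\ell)-\frac\ell N\bigl(Q^\rho(\infty)-Q^\rho(-\infty)\bigr)+o(1).$$

For bounded $\ell$ this tends to $Q^\rho(\ell)$. For large $|\ell|$ it is close to a convex combination of the positive numbers $Q^\rho(\pm\infty)$. For large $N$ we have obtained a cycle. □

**Lemma 2.5** *Let $h<h_c$. There is no probability measure $\nu$ on $\Sigma$ and vector $\psi\in\mathbb R^s$ such that*

$$q_{\alpha\beta}:=\int P_{\alpha\beta}\,d\nu-\Delta(\psi_j-\psi_i)\ge0\quad\text{for all }\alpha,\beta. \tag{2.7}$$

*Proof* Suppose that (2.7) holds. Let $X_\ell=\int|a|^2G\,d\nu$, with $G$ evaluated at $\Delta=\ell$.

*Case 1: $X_\ell$ is bounded.* Averaging over $\ell$ and using Fatou's lemma, we find that $a=0$ almost everywhere on $\{\theta=0\}$ and that $\int_{\theta\ne0}|a|^2\theta^{-2}d\nu<\infty$. The waves, with $u=d$ at $\theta=0$, then form a nonzero stationary array $k$ in $L^2(\nu)$.

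Since $\sum b_id_i=0$, the mean ergodic theorem gives $x_n=o(|n|)$. Hence $Q_{\alpha\beta}(k)=o(|\Delta|)$. By (2.2), $q_{\alpha\beta}-Q_{\alpha\beta}(k)$ is $\Delta$ times a constant depending on $i,j$. Letting $\Delta\to\pm\infty$ in (2.7) shows that this constant is zero. Lemma 2.4 now contradicts $h<h_c$.

*Case 2: $X_\ell$ is unbounded.* Some weight is then negative. Otherwise, summing (2.7) for $i=j$ with weights $b_i$ and using Lemma 2.3 would give $\sigma X_\ell\le C(1+\sqrt{X_\ell})$ with $\sigma>0$.

Increase $h$ slightly, keeping $h<h_c$. We shall construct a cycle for this stepsize. There is a positive vector $d$ with $\sum b_id_i=0$. Taking $a>0$ small and normalizing, we get a point $z\in\Sigma$ with $\theta=0$ and all $w_i>0$.

We first make (2.7) strict. Call a pair degenerate if $\int|k_\beta-k_\alpha|^2d\nu=0$. After the increase of $h$, all other pairs have $q_{\alpha\beta}>0$. Degeneracy is a shift-invariant equivalence relation. No class contains two nodes of the same stage, since the triangle inequality would then bound $X_\ell$.

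Let $\psi^0_i$ be the mean of $t_\alpha$ over the class of $(0,i)$, minus $c_i$. On degenerate pairs, $-\Delta(\psi^0_j-\psi^0_i)=\Delta^2$. By Lemma 2.2, for small $\eta>0$ the quantity

$$-\Delta(\psi_j^0-\psi_i^0)+\eta\,Q_{\alpha\beta}(k^*)+\eta^2P_{\alpha\beta}(z)$$

is positive on all degenerate pairs of distinct nodes. By (2.3), it is also positive for all large $|\Delta|$. Add a small positive multiple of it to $q_{\alpha\beta}$.

We obtain a new finite measure $\nu$, a new vector $\psi$ and a rescaled $k^*$ such that, for $\alpha\ne\beta$,

$$\int P_{\alpha\beta}\,d\nu-\Delta(\psi_j-\psi_i)+Q_{\alpha\beta}(k^*)>0,\qquad \bar w_i:=\int_{\theta=0}w_i\,d\nu>0. \tag{2.8}$$

Indeed, for the old measure, $\bar w_i$ was the limit of $q_{(0,i)(\ell,i)}/(2\ell^2)$ and hence nonnegative.

Let $N$ be a large even multiple of the period of $k^*$. Round each frequency $\theta\ne0$ away from zero to a multiple of $2\pi/N$. Split the mass at $\theta=0$ equally between $\pm2\pi/N$. Keep $a$ and $d$ unchanged, and call the resulting measure $\nu_N$. Its waves form a closed stationary array $k^N$ in $L^2(\nu_N)$.

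By (2.5),

$$\|k^N_{0,j}\|^2-\|k^N_{0,i}\|^2=o(N).$$

Here the terms of order $N$ from $\theta=0$ cancel, and dominated convergence applies to the rest. Define $\chi\in\mathbb R^s$ by

$$\sum b_i\chi_i=0,\qquad \chi_j-\chi_i=\psi_j-\psi_i-\|k^N_{0,j}\|^2+\|k^N_{0,i}\|^2 .$$

Take one further wave, with

$$\theta=\frac{2\pi}N,\qquad a=\sqrt{\theta(1+|\chi|)},\qquad d=\frac{\theta\chi}{2\mathrm ia}.$$

It has $|a|+|d|\to0$ and $|u_j|^2-|u_i|^2=\chi_j-\chi_i+o(1)$. The orthogonal sum of this wave, $k^N$ and $k^*$ is closed, and it satisfies

$$Q_{\alpha\beta}=\int P_{\alpha\beta}\,d\nu_N-\Delta(\psi_j-\psi_i)+Q_{\alpha\beta}(k^*)+o(1)(1+\Delta^2).$$

By periodicity we need only consider $|\Delta|\le N/2$. On the part of $\nu_N$ coming from $\theta=0$, the terms with $F$ in (2.3) cancel and $G\ge4\Delta^2/\pi^2$. Therefore, for $1\le|\Delta|\le N/2$,

$$\frac{Q_{\alpha\beta}}{\Delta^2}\ge\frac4{\pi^2}(\bar w_i+\bar w_j)-C\int_{\theta\ne0}\min\Bigl(1,\frac1{|\theta\Delta|}\Bigr)d\nu-\frac C{|\Delta|}-o(1).$$

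For large $N$ this is positive once $|\Delta|$ exceeds a bound independent of $N$. For the remaining pairs, which are finitely many modulo shifts, $Q_{\alpha\beta}$ tends to the positive quantity in (2.8). We have a cycle, contradicting $h<h_c$. □

### 2.3 Convergence of Algorithm RK

A *multiplier* is a symmetric, shift-invariant family $\lambda_{\alpha\beta}\ge0$ with the following properties:

- it vanishes for large $|\ell|$, and its support connects all nodes;
- $\sum_\beta\lambda_{\alpha\beta}(t_\beta-t_\alpha)=0$ for every $\alpha$;
- $\sum\lambda_{\alpha\beta}P_{\alpha\beta}<0$ on $\Sigma$, where the sum is over unordered pairs modulo shifts.

**Lemma 2.6** *If $h<h_c$, then a multiplier exists.*

*Proof* Some finite subsystem of (2.7) has no solution. Otherwise normalize $\psi_1=0$. Pairs with both signs of $\Delta$ bound $\psi$, and a weak limit of solutions of finite subsystems contradicts Lemma 2.5.

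For this subsystem, the vectors $(\int P_{\alpha\beta}\,d\nu)$ form a compact convex set. It is disjoint from the polyhedral cone of vectors that dominate $(\Delta(\psi_j-\psi_i))$ for some $\psi$. A strictly separating functional gives a family $\lambda$ with all the required properties except possibly connectedness.

Add a small weight $\eta$ to the pairs $(n,1),(n+1,1)$. For each $j\ne1$, also join stage $1$ to stage $j$ by two shift classes of pairs, with opposite signs of $\Delta$ and weights $\eta/|\Delta|$. The other properties persist. □

Given a multiplier, fix an integer $J$ larger than $J_0$ plus the largest $|\ell|$ in its support. For an orbit, let $v_n$ be the largest norm, and $\delta_n$ the diameter, of the set $\{k_{m,i}:|m-n|\le J,\ 1\le i\le s\}$.

**Lemma 2.7** *If a multiplier exists, then every orbit satisfies, for all large $m$,*

$$\sup_{n\ge m}v_n^2+\sum_{n\ge m}\delta_n^2\le Cv_m^2. \tag{2.9}$$

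*Proof* Summing over all unordered pairs, put

$$\mathcal E(k,z)=\sum\lambda_{\alpha\beta}\langle k_\beta-k_\alpha,z_\beta-z_\alpha\rangle,\qquad \mathcal E(k)=\mathcal E(k,k).$$

Compactness of $\Sigma$ and Plancherel's theorem, applied in each coordinate, give

$$\sum\lambda_{\alpha\beta}P_{\alpha\beta}(k)\le-c\,\mathcal E(k) \tag{2.10}$$

for finitely supported arrays. By connectedness, both sides are continuous in the seminorm $\mathcal E^{1/2}$. Cutting off linearly over long intervals extends (2.10) to all bounded arrays with $\mathcal E(k)<\infty$.

Take $N\ge m+J$ and $B$ as in (B). Let $\hat k$ be the unique minimizer of $\mathcal E$ among the arrays that agree with the orbit on $B$. The complement of $B$ has a left part and a right part, and $\lambda$ does not join them. Projection onto a convex set does not increase differences. So on each part $\hat k$ lies in the convex hull of its values at the adjacent nodes of $B$. Consequently

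$$\|\hat k_\alpha\|\le v_m\ \text{ on the left},\qquad \|\hat k_\alpha-k_{N,1}\|\le C\,\mathcal E(\hat k)^{1/2}\ \text{ on the right}. \tag{2.11}$$

We use the Kron reduction of electrical networks. For $\alpha\in B$, let $\phi_\alpha$ be the scalar minimizer with data $1_{\{\alpha\}}$ on $B$. Then $\phi_\alpha\ge0$, $\sum\phi_\alpha=1$ and $\hat k=\sum\phi_\alpha k_\alpha$. Minimizers are $\mathcal E$-orthogonal to all arrays of finite energy that vanish on $B$. Hence, for distinct $\alpha,\beta\in B$,

$$\lambda'_{\alpha\beta}:=-\mathcal E(\phi_\alpha,\phi_\beta)=-\mathcal E(\phi_\alpha,1_{\{\beta\}})\ge0 .$$

For every $z$ of finite energy it follows that

$$\mathcal E(\hat k,z)=\sum_{\{\alpha,\beta\}\subset B}\lambda'_{\alpha\beta}\langle k_\beta-k_\alpha,z_\beta-z_\alpha\rangle. \tag{2.12}$$

By (B), the positions $\hat y$ of $\hat k$ can be chosen equal to $y$ on $B$. Let $W=\{\alpha:|t_\alpha|\le M\}$, with $M$ a large integer. Apply (2.12) to $z=\hat k$, and to the array equal to $\hat y$ on $W$ and to $\hat x_{\pm M}$ on the two sides of $W$. Pairs leaving $W$ contribute $o(1)$, because $\hat k$ is bounded and its differences tend to zero. Thus

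$$\lim_{M\to\infty}\sum_{\{\alpha,\beta\}\subset W}\lambda_{\alpha\beta}Q_{\alpha\beta}(\hat k)=\sum_{\{\alpha,\beta\}\subset B}\lambda'_{\alpha\beta}Q_{\alpha\beta}(k)\ge0. \tag{2.13}$$

The second property of a multiplier gives

$$\sum_{\{\alpha,\beta\}\subset W}\lambda_{\alpha\beta}\Delta\bigl(\|\hat k_\beta\|^2-\|\hat k_\alpha\|^2\bigr)=\sum_{\alpha\in W,\ \beta\notin W}\lambda_{\alpha\beta}\Delta\,\|\hat k_\alpha\|^2 .$$

In the last sum the nonzero coefficients are positive at the right end of $W$ and negative at the left end. They do not depend on $M$. Combining this with (2.2), (2.10), (2.11) and (2.13), we obtain

$$\mathcal E(\hat k)+\|k_{N,1}\|^2\le Cv_m^2 .$$

By connectedness, $C\mathcal E(\hat k)$ bounds the sum of the squared differences of $k$ within the same or consecutive steps between $m$ and $N$. Since $N$ is arbitrary, (2.9) follows. □

We shall use a standard fact [16, 17]. Suppose that $\operatorname{Fix}(T)\ne\emptyset$, that $x_n-Tx_n\to0$, and that $\|x_n-p\|$ converges for every $p\in\operatorname{Fix}(T)$. Then $\{x_n\}$ converges weakly to a fixed point.

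The iterates $x_n$ of both (1.2) and (2.1) lie within $Cv_n$ of $y_{n,1}$, and both satisfy $\|x_n-Tx_n\|\le Cv_n$. The next two theorems therefore hold for the original iterates.

**Theorem 2.8** *Let $T$ be a nonexpansive mapping of a Hilbert space with $\operatorname{Fix}(T)\ne\emptyset$. If $h<h_c$ and the merged weights are nonnegative, then every orbit converges weakly to a fixed point, and $\|x_n-Tx_n\|=o(n^{-1/2})$.*

*Proof* For $p\in\operatorname{Fix}(T)$, (2.1) gives

$$\|x_{n+1}-p\|^2=\|x_n-p\|^2-\sum_ib_iQ_{(n,i)}(p)-E_n, \tag{2.14}$$

where

$$E_n=\sum_ib_i\bigl(\kappa\|k_{n,i}\|^2+2\langle k_{n,i},y_{n,i}-x_n\rangle\bigr)-\Bigl\|\sum_ib_ik_{n,i}\Bigr\|^2 .$$

On constant arrays the quadratic form $E_n$ equals $\sigma\|k\|^2$, and $\sigma>0$ by Lemma 2.3. Hence $E_n\ge cv_n^2-C\delta_n^2$.

By Lemmas 2.6 and 2.7, $\sum\delta_n^2<\infty$. So $\|x_n-p\|$ converges and $\sum v_n^2<\infty$. By (2.9) again,

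$$nv_n^2\le C\sum_{n/2\le m\le n}v_m^2\to0 .$$

Both assertions follow. □

**Theorem 2.9** *Let $T$ be a nonexpansive mapping of a Hilbert space $H$ with $\operatorname{Fix}(T)\ne\emptyset$, and let $h<h_c$. Whatever the signs of the weights, every orbit satisfies $k_{n,i}\to0$ and $x_n-Tx_n\to0$. If $\dim H<\infty$, then every orbit converges to a fixed point.*

*Proof* Constants may now depend on the orbit. Write $y_n=y_{n,1}$, $k_n=k_{n,1}$ and $r_n=\|y_n-p\|$, where $p\in\operatorname{Fix}(T)$. By (2.1), $y_{n+1}-k_{n+1}=y_n+O(\delta_n)$. Since $\langle k_{n+1},y_{n+1}-p\rangle\le0$,

$$r_{n+1}^2+\|k_{n+1}\|^2\le(r_n+C\delta_n)^2. \tag{2.15}$$

If $v_n\not\to0$, then (2.9) gives $\|k_n\|\ge c$ for large $n$. Inequality (2.15) then implies $r_{n+1}^2\le(1+C\delta_n^2)r_n^2-c$ for large $n$. This is impossible, because $\sum\delta_n^2<\infty$. The first assertion follows.

Now let $\dim H<\infty$. By (2.15) it suffices to prove $\sum\delta_n<\infty$. By (2.9) we may assume that all $v_n>0$.

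Fix a large $n_0$. Put $V_j=2^{-j}v_{n_0}$, and let $n_j$ be the first $n\ge n_0$ with $v_n\le V_j$. Let $I_j=[n_j,n_{j+1})$ have $\ell_j$ elements, and define

$$s_j=V_j\sqrt{\ell_j},\qquad R_j=1+s_0+\dots+s_j,\qquad \varepsilon_j=s_j/R_j .$$

By (2.9), $v_n\le CV_j$ for $n\ge n_j$, and $\sum_{n\ge n_j}\delta_n^2\le CV_j^2$. Hence $\sum_{I_j}\delta_n\le Cs_j$, and $r_n\le CR_j$ for $n\le n_{j+1}$. If $\sum s_j$ diverges, then so does $\sum s_j/R_j$. It is therefore enough to prove $\sum\varepsilon_j<\infty$.

For a small $\vartheta>0$ put $L_j=\lceil\vartheta\sqrt{\ell_j}\rceil$. For $n\in I_j$ put

$$u_n=\frac{k_n}{V_j},\qquad z_n=\frac{y_{n+L_j}-y_n}{L_jV_j}.$$

Define operators on $H$ by $S_jx=\ell_j^{-1}\sum_{n\in I_j}\langle u_n,x\rangle z_n$. The vectors $u_n,z_n$ are bounded, and $\|z_n-u_n\|\le CV_j^{-1}\sum_{q=n}^{n+L_j-1}\delta_q$. Since $v_n>V_j/2$ on $I_j$, the Cauchy–Schwarz inequality gives

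$$\operatorname{tr}S_j\ge\frac18-\frac C{\ell_j}-\frac{CL_j}{\sqrt{\ell_j}} .$$

Fix $\vartheta$ so small that this is at least $1/16$ whenever $\ell_j$ exceeds some constant. The other blocks have $\varepsilon_j\le C2^{-j}$, and we disregard them.

Let $j<m$ and $n_m\le q\le n_{m+1}+L_m$, so that $r_q\le CR_m$. For $n\in I_j$, the inequality $Q\ge0$ gives

$$\langle k_n,y_q-y_n\rangle\ge\langle k_q,y_q-y_n\rangle\ge-CV_mR_m .$$

On the other hand, insert $k_n=y_{n+1}-y_n+O(\delta_n)$ and telescope. Since $\sum_{I_j}\|y_{n+1}-y_n\|^2\le Cs_j^2$, we get

$$\sum_{n\in I_j}\langle k_n,y_q-y_n\rangle\le CR_jR_m .$$

The mean of $|\langle k_n,y_q-y_n\rangle|$ over $n\in I_j$ is thus at most $CR_m(R_j/\ell_j+V_m)$. Apply this at $q\in I_m$ and at $q+L_m$, and subtract. It follows that

$$\|S_jS_m\|\le\frac{CR_m(R_j/\ell_j+V_m)}{V_jL_mV_m}\le\frac C{\varepsilon_m}\Bigl(\frac{2^{-j}}{\varepsilon_j^2}+2^{j-m}\Bigr). \tag{2.16}$$

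Finite dimension enters here. The trace bound gives $\|S_j^2\|\ge(16\dim H)^{-2}$. By compactness, the indices split into finitely many classes within which $\|S_jS_m\|\ge c$.

Suppose that $j<m$ lie in one class and $\varepsilon_j,\varepsilon_m\ge\eta$. Then (2.16) bounds either $j$ or $m-j$ by $C\log(2/\eta)$. Hence at most $C\log(2/\eta)$ indices have $\varepsilon_j\ge\eta$. Integration over $\eta\in(0,1)$ gives $\sum\varepsilon_j<\infty$. □

### 2.4 Divergence for negative weights

**Theorem 2.10** *Suppose that a merged weight is negative, and let $H$ be an infinite-dimensional Hilbert space. For every $h>0$ there are $\gamma>0$, a nonexpansive $T:H\to H$ with $T0=0$, and an orbit with $\|x_n\|/n^\gamma\to1$.*

*Proof* Choose $\varrho_i>0$ with $\sum b_i\varrho_i=-1$. Every stage will be pulled toward the origin, with strength proportional to $\varrho_i$. The weighted sum of these pulls points outward.

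We use parameters $1\gg\varepsilon\gg\tau\gg\omega>0$, chosen in this order, and put $\gamma=\tau\omega$. Constants depend only on the method and on $h$. All steps considered are large, and in particular all times satisfy $t\ge\omega^{-2}$.

The translates $\Xi(u)$ of $(2/\pi)^{1/4}e^{-x^2}$ in $L^2(\mathbb R)$ have bounded derivatives of each order and satisfy $\langle\Xi(u),\Xi(u')\rangle=e^{-(u-u')^2/2}$. Put $\xi(t)=\Xi(2\omega\sqrt t)$ and $X(t)=t^\gamma\xi(t)$. Then $\|X^{(m)}(t)\|\le C\omega^mt^{\gamma-m/2}$ for $m\le3$. With $t=t_{n,i}$, define

$$k_{n,i}=t^\gamma\xi'(t)-\gamma\varrho_it^{\gamma-1}\xi(t)=X'(t)-\gamma(1+\varrho_i)\frac{X(t)}t .$$

Since $\sum b_i(1+\varrho_i)=0$, Taylor's formula gives

$$\sum_ib_ik_{n,i}=(X+\mu X')(n+1)-(X+\mu X')(n)+O(\omega^2n^{\gamma-3/2}).$$

We can therefore choose the positions so that $x_n=X(n)+\mu X'(n)+r_n$, where

$$r_n=O(\omega^2n^{\gamma-1/2}),\qquad r_{n+1}-r_n=O(\omega^2n^{\gamma-3/2}).$$

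The errors $E_\alpha=y_\alpha-X(t_\alpha)$ satisfy $E_{n,i}=\mu X'(n)+r_n+O(\gamma n^{\gamma-1})$.

Consider nodes with $t=t_\alpha\le t'=t_\beta$, and put

$$u=2\omega(\sqrt{t'}-\sqrt t),\qquad w=\sqrt t\,\min(u,1).$$

If $u\le1$, then $\sqrt{t'}\le\frac32\sqrt t$ and $\omega\Delta\le\frac54w$. So $\min(\omega\Delta,\sqrt t)\le2w$ in all cases. The preceding bounds give

$$\|k_\beta-k_\alpha\|+\|E_\beta-E_\alpha\|\le C\omega t^{\gamma-1}(\tau+w).$$

With $D=-\langle k_\beta-k_\alpha,X(t')-X(t)\rangle$, it follows that

$$Q_{\alpha\beta}(k)\ge2D-C\omega^2t^{2\gamma-2}(\tau^2+w^2). \tag{2.17}$$

Direct computation gives

$$D=\tfrac12(tt')^{\gamma-1/2}u^2e^{-u^2/2}+\gamma\varrho_it^{2\gamma-1}\bigl(1-(t'/t)^\gamma e^{-u^2/2}\bigr)+\gamma\varrho_jt'^{\,2\gamma-1}\bigl(1-(t/t')^\gamma e^{-u^2/2}\bigr).$$

The last term is nonnegative, and $(t'/t)^\gamma\le e^{\tau u/\sqrt t}$. Hence

$$t^{2-2\gamma}D\ge\begin{cases}\frac15w^2-C\tau^2\omega w,&u\le1,\\ c\,\tau\omega w^2,&u>1.\end{cases} \tag{2.18}$$

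To handle nodes with equal times, add the orthogonal summand $k''_{n,i}=\varepsilon\omega n^{\gamma-1}k^*_{n,i}$, with $k^*$ from Lemma 2.2. As $k^*$ is closed, summation by parts gives positions $y''_\alpha=O(\varepsilon\omega t_\alpha^{\gamma-1})$. Thus $Q_{\alpha\beta}(k'')\ge-C\varepsilon^2\omega^2t^{2\gamma-2}$ for all pairs. For distinct nodes with $t=t'$ we have $Q_{\alpha\beta}(k'')\ge c\,\varepsilon^2\omega^2t^{2\gamma-2}$.

For the sum of the two arrays, (2.17) and (2.18) give the following lower bounds on $t^{2-2\gamma}Q_{\alpha\beta}$.

- If $u=0$, the bound is $\omega^2(c\varepsilon^2-C\tau^2)$.
- If $0<u\le1$, then $\omega\le Cw$, because the nonzero values of $\Delta$ are bounded away from zero. The bound is $w^2\bigl(\frac25-C(\varepsilon^2+\tau^2+\omega^2)\bigr)$.
- If $u>1$, then $w\ge1$, and the bound is $w^2(c\tau\omega-C\omega^2)$.

All three bounds are positive. Moreover, $Q_\alpha(0)\ge(2\gamma\varrho_i-C\omega^2)t^{2\gamma-1}>0$. Embed the construction in $H$ and apply Lemma 2.1(i). The resulting orbit has $\|x_n\|/n^\gamma\to1$. □

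Say that Algorithm RK *converges in $H$* if, for every nonexpansive $T:H\to H$ with a fixed point, every orbit has $k_{n,i}\to0$ and converges weakly to a fixed point. Lemma 2.1 and Theorems 2.8–2.10 combine into the main result.

**Theorem 2.11** *Consider a consistent Runge–Kutta method and a constant stepsize $h>0$ with $h\ne h_c$.*

(i) *Algorithm RK converges in every finite-dimensional Hilbert space if and only if $h<h_c$.*

(ii) *It converges in a given infinite-dimensional Hilbert space if and only if $h<h_c$ and all merged weights are nonnegative.*

**Remark 2.12** The inequality $h<h_c$ is equivalent to the existence of a multiplier. One direction is Lemma 2.6. Conversely, a multiplier remains one when $h$ is slightly increased, and (2.9) excludes cycles. For a fixed support, the conditions on $\lambda$ are linear. For a fixed period, the existence of a cycle is a semidefinite feasibility problem for a Gram matrix. Thus finite certificates approximate $h_c$ from both sides.

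## 3 Applications

### 3.1 Particular methods

*Algebraically stable methods.* Suppose that the original weights are positive and that $(b_ia_{ij}+b_ja_{ji}-b_ib_j)$ is positive semidefinite. Then (2.14), written for the original tableau, has $E_n\ge\kappa\sum b_i\|k_{n,i}\|^2$. This excludes cycles, so $h_c=\infty$. The implicit midpoint rule and all Gauss methods belong to this classical case.

*The explicit midpoint rule.* Here $a_{21}=1/2$, the other $a_{ij}$ vanish, and $b=(0,1)$. Since $\|k_{n,2}-k_{n,1}\|\le h\|k_{n,1}\|$,

$$E_n=(\kappa-1)\|k_{n,2}\|^2+\langle k_{n,1},k_{n,2}\rangle\ge(\kappa-1)\|k_{n,2}\|^2+(1-h)\|k_{n,1}\|^2 .$$

There are thus no cycles for $h<1$. For $h=1$ the mapping $T=-I$ has one. Hence $h_c=1$.

*An A-stable method with cycles.* Linear stability does not determine $h_c$. Let

$$K=\begin{pmatrix}3&5\\-2&-3\end{pmatrix},\qquad b=\frac1{13}\begin{pmatrix}5\\8\end{pmatrix},\qquad (a_{ij})=K+\tfrac12\mathbf 1b^\top .$$

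The stability function is $(1+z/2+z^2)/(1-z/2+z^2)$, so the method is A-stable. Take $h=1/2$ and $Ty=y-2\max(-1,\min(y,1))$ on $\mathbb R$. Then $k_n=(-1)^n(1,-1)$ and $y_n=(-1)^n(-2,1)$ form a cycle, so $h_c\le1/2$.

*The Dormand–Prince method.* In the fifth-order formula of [18], the fifth stage has weight $-2187/6784$ and abscissa $8/9$. No other abscissa is congruent to $8/9$ modulo $1$, so this is a merged weight. With a small constant stepsize, independent of the dimension, the method converges in every finite-dimensional space. Yet for each $h>0$ there is an equation (1.1) on $\ell^2$ whose exact solutions all have nonincreasing norm, while some Dormand–Prince solution tends to infinity.

### 3.2 Periodic solutions of an evolution equation

Consider, as in [1], the equation

$$u'+A(t)u=f(t,u) \tag{3.1}$$

in a Hilbert space, where $A$ and $f$ have period $\xi$ in $t$. Assume that:

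- the $A(t)$ are closed linear accretive operators;
- each $-f(t,\cdot)$ is monotone;
- a mild solution exists on $[0,\infty)$ for each initial value;
- for some $R>0$, $\langle f(t,u),u\rangle<0$ whenever $\|u\|=R$.

By Browder's theorem [19], as used in [1, Section 3.1], the period map $T:u(0)\mapsto u(\xi)$ is nonexpansive and has a fixed point.

Apply to $T$ any consistent Runge–Kutta method with nonnegative merged weights and $h<h_c$. By Theorem 2.8, every orbit converges weakly to the initial value of a periodic solution. The solutions $u_n$ of (3.1) with $u_n(0)=x_n$ satisfy

$$\|u_n(\xi)-u_n(0)\|=o(n^{-1/2}).$$

For the explicit midpoint rule with $h<1$, each iteration requires two integrations over one period and no implicit solve.
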